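# A Short Proof of the Consistency of BIC and KT Context Tree Estimators with Depth Bound o(log n)

Claude

*Autonomous unpublished manuscript*

***Abstract*— Csiszár and Talata proved that the BIC and Krichevsky–Trofimov (KT) criteria identify the context tree of any stationary ergodic process with finite alphabet, up to any fixed level, eventually almost surely. The depth bound on the candidate trees grows as $o(\log n)$. For KT with an infinite true tree, each candidate context must also occur at least $n^\alpha$ times, for a fixed $0<\alpha<1$. We give a short, self-contained proof of these theorems under the same hypotheses. The boundedness of one nonnegative martingale replaces both the uniform iterated-logarithm theorem and the typicality theorem used in the original proof.**

***Index Terms*— Bayesian Information Criterion (BIC), context tree, infinite memory, Minimum Description Length (MDL), mixture martingale, strong consistency.**

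## I. Introduction

Throughout, the source of the data is a stationary ergodic process with finite alphabet. A *context* is a shortest final segment of the past that determines the law of the next symbol. The contexts form a tree, a model that originates with Rissanen [9]. This tree may be incomplete, and it is infinite unless the process is a Markov chain.

Csiszár and Talata [3, Theorems 2.6 and 2.10] showed that BIC and the KT version of MDL estimate this tree strongly consistently, under the conditions recalled in Section II. Their proof imports two substantial results. The first is Csiszár's iterated-logarithm bound for transition frequencies [1, Theorem 2], whose proof has to be carried over from Markov chains to general processes. The second, needed for KT, is the typicality theorem of Csiszár and Shields [2].

Later work went in other directions. For BIC, the depth bound was removed by Garivier [4] for finite trees and by Talata and Duncan [11] in general. We do not reprove those extensions. Garivier and Leonardi [5] obtained finite-sample bounds for penalized likelihood by a peeling argument. Their strong consistency theorem assumes weak non-nullness and a summable continuity rate, and it needs a penalty larger than that of BIC. Kontoyiannis [7] treats Bayesian estimators with a fixed maximal depth. We know of no earlier proof of both theorems of [3] other than the original one.

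The proof given here uses the ergodic theorem, the convergence of nonnegative martingales, and Stirling's formula. It makes three simplifications.

1. One martingale controls all sample sizes and all strings that end in a context (Lemma 3.3). No stopping times, blocking of sample sizes or tail estimates are needed.
2. The same bound gives, by a short induction, the lower bound on counts that KT requires (Lemma 3.4). No typicality theorem is needed.
3. Candidate trees are treated as partitions of the sample positions. An estimator is then optimal among reducible trees as well, so it can be compared with the trees obtained by plain splitting and merging. This removes the special tree constructions of [3], and one argument serves both criteria.

Several ideas are borrowed. From [3] we keep the plan of improving a wrong tree locally, the chi-square bound on divergence, the separate treatment of the most frequent leaf, and the reduction of the finite-depth KT case to frequent trees. Passing from transition counts to block counts letter by letter also underlies the typicality results of [1], [2]. Mixing martingales to obtain iterated-logarithm bounds goes back to Ville [12] and Robbins [10]. See [6] for mixtures over a geometric grid and [13] for the product form used here. The term "memory word" is that of Morvai and Weiss [8].

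Section II gives the definitions and the two theorems, and Section III proves them. Section IV comments on the proof. The Appendix contains the Stirling estimate.

## II. Notation and Statement of the Main Results

Let $A$ be a finite alphabet with $|A|\ge2$, and put $c=(|A|-1)/2$. Logarithms are natural, and $0\log0=0$. The length of a string $s$ is $l(s)$. We write $s\succeq w$ if $w$ is a *postfix*, that is, a final segment, of the string or semiinfinite sequence $s$. We write $s\succ w$ if also $s\ne w$. Two strings or sequences are *comparable* if one is a postfix of the other.

A *tree* $\mathcal T$ is a set of pairwise incomparable strings and semiinfinite sequences, called its *leaves*. Its *nodes* are the finite postfixes of the leaves, and nodes that are not leaves are *internal*. For an internal node $w$, let
$$\mathcal T_w=\{u\in\mathcal T:u\succ w\}.$$
The tree is *irreducible* if $|\mathcal T_w|\ge2$ for every internal node $w$. Equivalently, shortening a leaf never leaves it incomparable with all the other leaves. The family of irreducible trees is $\mathcal I$. The depth $d(\mathcal T)$ is the supremum of the lengths of the leaves. Cutting every leaf longer than $K$ down to its last $K$ symbols gives a tree $\mathcal T|_K$.

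Let $\{X_i\}$ be a stationary ergodic process with values in $A$. Write $Q(s)=\mathrm{Prob}\{X_1^{l(s)}=s\}$, and $Q(a|s)=Q(sa)/Q(s)$ when $Q(s)>0$.

*Definition 2.1:* A string $w$ is a *memory word* if $Q(w)>0$ and $Q(\cdot|v)=Q(\cdot|w)$ for every string $v\succeq w$ with $Q(v)>0$. A *context* is a memory word none of whose proper postfixes is a memory word. An *infinite context* is a semiinfinite sequence whose finite postfixes all have positive probability and are not contexts. The contexts and infinite contexts form the *context tree* $\mathcal T_0$.

By martingale convergence, $w$ is a memory word exactly when the law of $X_0$ given the infinite past equals $Q(\cdot|w)$ for almost every past ending in $w$. Thus $\mathcal T_0$ is the tree defined in [3].

*Remark 2.2:* We use three consequences of the definition.

(a) If $w$ is a memory word, $v\succeq w$ and $Q(v)>0$, then $v$ is a memory word with the same conditional law.

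(b) The nodes of $\mathcal T_0$ have positive probability, and the internal nodes are not memory words.

(c) Every string of positive probability is comparable with a leaf of $\mathcal T_0$. Indeed, extend it indefinitely to the left, keeping the probability positive. The resulting sequence either ends in a context or is an infinite context.

The sample is $x_1^n$. The depth of the candidate trees is bounded by a deterministic integer $D=D(n)\ge0$ with
$$D(n)=o(\log n),\qquad \liminf_{n\to\infty}D(n)\ge d(\mathcal T_0).\tag{1}$$
The second condition holds for every process if $D(n)\to\infty$. It is implicit in [3], and it is clearly necessary for consistency.

For $l(s)\le D$, define
$$I_n(s)=\{i: D<i\le n,\ x_{i-l(s)}^{i-1}=s\},$$
$$N_n(s)=|I_n(s)|,\qquad N_n(s,a)=|\{i\in I_n(s):x_i=a\}|.$$

A tree of depth at most $D$ is *feasible* if every leaf has $N_n(s)\ge1$ and every string with $N_n(s)\ge1$ is comparable with a leaf. Equivalently, a set $\mathcal T$ of strings of length at most $D$ is a feasible tree if and only if
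$$\text{the sets } I_n(s),\ s\in\mathcal T,\text{ are nonempty and partition }\{D+1,\dots,n\}.\tag{2}$$
Indeed, both conditions say that every member of $\mathcal T$ has a positive count and that each string $x_{i-D}^{i-1}$, $D<i\le n$, has exactly one postfix in $\mathcal T$. Let $\mathcal F_r$ be the family of feasible trees whose leaves all have $N_n(s)\ge r$.

*Definition 2.3:* For $N_n(s)\ge1$, put
$$H_n(s)=-\sum_{a}N_n(s,a)\log\frac{N_n(s,a)}{N_n(s)},$$
$$P_n(s)=\frac{\Gamma(|A|/2)}{\Gamma(N_n(s)+|A|/2)}\prod_a\frac{\Gamma(N_n(s,a)+1/2)}{\Gamma(1/2)}.$$
The two criteria for a feasible tree are
$$\mathrm{BIC}_{\mathcal T}=\sum_{s\in\mathcal T}\bigl(H_n(s)+c\log n\bigr),\qquad 
\mathrm{KT}_{\mathcal T}=D\log|A|-\sum_{s\in\mathcal T}\log P_n(s).$$

Below, "eventually almost surely" means for all $n$ beyond an almost surely finite threshold. Ties between minimizers may be broken arbitrarily. Minimizers exist for large $n$, since the families in question are finite and contain the tree whose only leaf is the empty string.

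*Theorem 2.4 ([3, Theorem 2.6]):* Assume (1), and let $\widehat{\mathcal T}$ minimize $\mathrm{BIC}_{\mathcal T}$ over $\mathcal F_1\cap\mathcal I$. Then for every integer $K\ge0$,
$$\widehat{\mathcal T}|_K=\mathcal T_0|_K$$
eventually almost surely. If $d(\mathcal T_0)<\infty$, then $\widehat{\mathcal T}=\mathcal T_0$ eventually almost surely.

*Theorem 2.5 ([3, Theorem 2.10]):* Assume (1).

(a) Let $0<\alpha<1$, and let $\widehat{\mathcal T}$ minimize $\mathrm{KT}_{\mathcal T}$ over $\mathcal F_{n^\alpha}\cap\mathcal I$. Then for every integer $K\ge0$, $\widehat{\mathcal T}|_K=\mathcal T_0|_K$ eventually almost surely.

(b) Let $d(\mathcal T_0)<\infty$, and let $\widehat{\mathcal T}$ minimize $\mathrm{KT}_{\mathcal T}$ over $\mathcal F_1\cap\mathcal I$. Then $\widehat{\mathcal T}=\mathcal T_0$ eventually almost surely.

## III. Consistency of the Two Estimators

Almost every realization has the following three properties. No string of probability zero occurs in it. The conclusion of Lemma 3.3 below holds. By the ergodic theorem and (1), for each fixed string $s$ with $l(s)\le d(\mathcal T_0)$,
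$$N_n(s,a)/n\to Q(sa),\qquad N_n(s)/n\to Q(s).\tag{3}$$
Except in the proof of Lemma 3.3, we fix such a realization and argue deterministically.

### Proof of Theorems 2.4 and 2.5

For BIC, set $r=1$, $\nu(s)=n$ and $\alpha=1/2$. For KT as in Theorem 2.5(a), set $r=n^\alpha$ and $\nu(s)=N_n(s)$. In both cases $\widehat{\mathcal T}$ minimizes a score $\sum_{s\in\mathcal T}L(s)$ over $\mathcal F_r\cap\mathcal I$. The term $L(s)$ depends on $s$ only through $I_n(s)$, and
$$L(s)=H_n(s)+c\log\nu(s)+O(1).\tag{4}$$
The error is zero for BIC. For KT it is bounded in terms of $|A|$ alone, by Stirling's formula (Lemma 5.1). In both cases every leaf $s$ of $\widehat{\mathcal T}$ has $\nu(s)\ge n^\alpha$.

Let $w$ be an internal node of some $\mathcal T\in\mathcal F_r$. The leaves comparable with $w$ are those in $\mathcal T_w$, so their sets $I_n(u)$ partition $I_n(w)$. By (2), *merging* at $w$, that is, replacing $\mathcal T_w$ by $\{w\}$, gives another tree in $\mathcal F_r$. If $|\mathcal T_w|=1$, merging shortens a leaf and leaves the score unchanged. Finitely many such steps make any tree in $\mathcal F_r$ irreducible. Therefore
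$$\widehat{\mathcal T}\text{ minimizes the score over all of }\mathcal F_r.\tag{5}$$

Fix $K$. Take $n$ so large that every $s\in\mathcal T_0|_K$ has $l(s)\le D$ and $N_n(s)\ge1$, and that Lemmas 3.1 and 3.2 below apply to the finitely many nodes of $\mathcal T_0$ of length less than $K$.

Let $s\in\mathcal T_0|_K$. By feasibility, $s$ is comparable with a leaf of $\widehat{\mathcal T}$. By Lemma 3.1 this leaf is not a proper postfix of $s$, so $s$ is a node of $\widehat{\mathcal T}$. If $l(s)=K$, this gives $s\in\widehat{\mathcal T}|_K$. If $l(s)<K$, then $s$ is a context, and by Lemma 3.2 it is a leaf of $\widehat{\mathcal T}$. Hence $\mathcal T_0|_K\subseteq\widehat{\mathcal T}|_K$.

Conversely, any $t\in\widehat{\mathcal T}|_K$ has $Q(t)>0$, so by Remark 2.2(c) it is comparable with some $s\in\mathcal T_0|_K$. Both belong to the tree $\widehat{\mathcal T}|_K$, so $t=s$. Thus $\widehat{\mathcal T}|_K=\mathcal T_0|_K$.

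If $d(\mathcal T_0)<\infty$, take $K=d(\mathcal T_0)+1$. Then $\widehat{\mathcal T}|_K=\mathcal T_0$ contains no string of length $K$, so no leaf was cut and $\widehat{\mathcal T}=\mathcal T_0$. In this case Lemma 3.4 also gives $\mathcal F_1=\mathcal F_{\sqrt n}$ for large $n$. Theorem 2.5(b) therefore follows from the case $\alpha=1/2$ just proved. □

In the next two lemmas, $\widehat{\mathcal T}$, $L$, $r$, $\nu$ and $\alpha$ are as in (4) and (5).

*Lemma 3.1:* If $w$ is an internal node of $\mathcal T_0$, then for all large $n$ it is not a leaf of $\widehat{\mathcal T}$.

*Proof:* Since $w$ is not a memory word, there is a shortest string $v\succ w$ with $Q(v)>0$ and $Q(\cdot|v)\ne Q(\cdot|w)$. We have $l(v)\le d(\mathcal T_0)$. Otherwise Remark 2.2 would give a context $s$ with $v\succ s\succ w$ and $Q(\cdot|s)=Q(\cdot|v)$, contradicting minimality. Let
$$U=\{u\succ w: l(u)=l(v),\ Q(u)>0\}.$$
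For large $n$ the sets $I_n(u)$, $u\in U$, partition $I_n(w)$, and by (3) each has at least $r$ elements. So if $w$ is a leaf of $\widehat{\mathcal T}$, replacing it by $U$ gives a tree in $\mathcal F_r$.

Let $h$ denote entropy. By (3) and (4),
$$\frac1n\Bigl[L(w)-\sum_{u\in U}L(u)\Bigr]\to Q(w)\,h(Q(\cdot|w))-\sum_{u\in U}Q(u)\,h(Q(\cdot|u)).$$
The law $Q(\cdot|w)$ is the average of the laws $Q(\cdot|u)$ with weights $Q(u)/Q(w)$, and it differs from one of them. Since $h$ is strictly concave, the limit is positive. For large $n$ the replacement would lower the score, contrary to (5). □

*Lemma 3.2:* If $w$ is a context, then for all large $n$ it is not an internal node of $\widehat{\mathcal T}$.

*Proof:* Put $p=Q(\cdot|w)$. Every $s\succeq w$ with $N_n(s)\ge1$ is a memory word with conditional law $p$, and $N_n(s,a)=0$ when $p(a)=0$. With sums restricted to $p(a)>0$, define
$$G(s)=-\sum_aN_n(s,a)\log p(a).$$
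Nonnegativity of divergence and the inequality $\log y\le y-1$ give
$$0\le G(s)-H_n(s)=\sum_aN_n(s,a)\log\frac{N_n(s,a)}{p(a)N_n(s)}\le\sum_a\frac{\bigl(N_n(s,a)-p(a)N_n(s)\bigr)^2}{p(a)N_n(s)}.$$
By Lemma 3.3 and (1), the last sum is $o(\log n)$ uniformly in $s$. So by (4) there are numbers $\varepsilon_n\to0$ such that, for all these $s$,
$$|L(s)-G(s)-c\log\nu(s)|\le\varepsilon_n\log n.$$

Suppose $w$ is an internal node of $\widehat{\mathcal T}$. Put $U=\widehat{\mathcal T}_w$ and $m=|U|$, so that $m\ge2$ by irreducibility. The counts are additive over $U$, hence $G(w)=\sum_{u\in U}G(u)$. The largest $\nu(u)$ is at least $\nu(w)/m$, and each of the others is at least $n^\alpha$. Therefore
$$\begin{aligned}
\sum_{u\in U}L(u)-L(w)&\ge c\,(m-1)\,\alpha\log n-c\log m-(m+1)\,\varepsilon_n\log n\\
&\ge(m-1)\bigl[(c\alpha-3\varepsilon_n)\log n-c\bigr],
\end{aligned}$$
where we used $\log m\le m-1$ and $m+1\le3(m-1)$. The bracket does not depend on the tree and is positive for large $n$. Merging at $w$ would then lower the score, contrary to (5). □

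*Lemma 3.3:* For any sequence $D(n)$ of nonnegative integers, there is almost surely a finite $C$ such that
$$\bigl(N_n(s,a)-Q(a|s)N_n(s)\bigr)^2\le C\,\bigl(D(n)+\log\log n\bigr)\,N_n(s)$$
for all $n\ge3$, all $a\in A$ and all memory words $s$ with $l(s)\le D(n)$.

*Proof:* Consider an integer $j\ge0$, a memory word $s$ with $l(s)\le j$, a letter $a$, and a number $\lambda=\pm2^{-k}$ with $k\ge1$ an integer. Put
$$\xi_i=\mathbf 1\{X_{i-l(s)}^{i-1}=s\}\bigl(\mathbf 1\{X_i=a\}-Q(a|s)\bigr),\qquad 
M_n^{j,s,a,\lambda}=\prod_{j<i\le n}(1+\lambda\xi_i).$$
Since $s$ is a memory word, $\mathbb E[\xi_i\mid X_1^{i-1}]=0$ for $i>j$. Also $|\lambda\xi_i|\le1/2$. So each product is a positive martingale of mean one. Let
$$W_n=\sum_{j,s,a,\lambda}(2|A|)^{-j}\,k^{-2}\,M_n^{j,s,a,\lambda}.$$
There are at most $2|A|^j$ strings of length at most $j$, so the weights have a finite sum. Thus $W_n$ is a nonnegative martingale. It converges almost surely, so $W=\sup_nW_n$ is almost surely finite.

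Now fix $n,s,a$ as in the statement, and take $j=D(n)$. Write $N=N_n(s)$ and
$$S=N_n(s,a)-Q(a|s)N=\sum_{j<i\le n}\xi_i.$$
Both $|S|$ and $\sum_{j<i\le n}\xi_i^2$ are at most $N$. Each term of $W_n$ is at most $W$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Hence, simultaneously for all $\lambda=\pm2^{-k}$,
$$\lambda S-\lambda^2N\le\log M_n^{j,s,a,\lambda}\le\log W+D(n)\log(2|A|)+2\log k.\tag{6}$$

If $|S|<1$, then $S^2\le|S|\le N$. Otherwise choose $\lambda=\pm2^{-k}$ with the sign of $S$ and with
$$\frac{|S|}{4N}<|\lambda|\le\frac{|S|}{2N}.$$
This is possible with $k\ge1$ because $|S|\le N$. Then $2^k<4n$, and the left side of (6) is at least $|\lambda S|/2\ge S^2/(8N)$. Thus
$$S^2\le8N\bigl[\log W+D(n)\log(2|A|)+2\log\log_2(4n)\bigr].$$
In both cases the assertion holds with $C$ depending only on $W$ and $|A|$. □

*Lemma 3.4:* Assume (1) and $k_0=d(\mathcal T_0)<\infty$. Then for all large $n$, every string $s$ with $Q(s)>0$ and $l(s)\le D(n)$ has $N_n(s)\ge\sqrt n$.

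*Proof:* Let $q$ be the least positive probability of a string of length at most $k_0+1$. Since $D=o(\log n)$, we have $n(q/2)^{D+1}\ge\sqrt n$ for large $n$. It therefore suffices to prove, by induction on $l(s)\le D$, that
$$N_n(s)\ge n\,(q/2)^{l(s)+1}\quad\text{whenever }Q(s)>0.\tag{7}$$
For $l(s)\le k_0$ and large $n$, this follows from (3).

Let $k_0\le l(s)<D$ and $Q(sa)>0$, and suppose $s$ satisfies (7). Then $N=N_n(s)\ge\sqrt n$. By Remark 2.2, $s$ ends in a context $w$, so $s$ is a memory word with $Q(a|s)=Q(a|w)\ge Q(wa)\ge q$. Each position $i<n$ counted by $N_n(s,a)$ gives a position $i+1\in I_n(sa)$. Using Lemma 3.3 and (1),
$$N_n(sa)\ge N_n(s,a)-1\ge qN-\sqrt{N\log n}-1\ge qN/2.$$
The last two inequalities hold for $n$ beyond a threshold that does not depend on $s$ or $a$, the last one because $N\ge\sqrt n$. This is (7) for $sa$. □

## IV. Discussion

The proof covers incomplete and infinite context trees, and it uses no mixing or positivity assumption. The sequence $D(n)$ need not be monotone. The counts start at a position that moves with $n$, which causes no difficulty because the starting position $j$ is one of the variables mixed over in $W_n$.

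Lemma 3.3 is cruder than [1, Theorem 2], whose bound involves $l(s)$ and $\log\log N_n(s)$ in place of $D(n)$ and $\log\log n$. Likewise, Lemma 3.4 is much weaker than typicality, since it gives up a constant factor at each letter. The total loss over $o(\log n)$ letters is $n^{o(1)}$, so consistency needs nothing sharper.

The argument also applies when the BIC penalty $c\log n$ per leaf is replaced by any positive $f(n)=o(n)$. Here the condition $D(n)=o(\log n)$ is replaced by $D(n)+\log\log n=o(f(n))$, and the second condition in (1) is kept. The limits (3) and the proof of Lemma 3.1 remain valid. In Lemma 3.2, merging now gains at least $(m-1)f(n)-m\,O(D(n)+\log\log n)$, which is positive for large $n$, uniformly in $m\ge2$.

The results of [3] on computing the estimators are independent of the consistency theorems and are not treated here.

## V. Appendix

The following standard estimate is included for completeness.

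*Lemma 5.1:* If $N_n(s)\ge1$, then
$$-\log P_n(s)=H_n(s)+c\log N_n(s)+O(1),$$
with an error bounded in terms of $|A|$ alone.

*Proof:* For integers $m$, Stirling's formula gives
$$\log\Gamma(m+1/2)=m\log m-m+O(1)\qquad(m\ge0),$$
$$\log\Gamma(m+|A|/2)=m\log m-m+c\log m+O(1)\qquad(m\ge1).$$
Insert these into Definition 2.3. The linear terms cancel because $\sum_aN_n(s,a)=N_n(s)$, and the terms $m\log m$ combine to $H_n(s)$. □

## References

[1] I. Csiszár, "Large-scale typicality of Markov sample paths and consistency of MDL order estimators," *IEEE Trans. Inform. Theory*, vol. 48, pp. 1616–1628, 2002.

[2] I. Csiszár and P. C. Shields, "The consistency of the BIC Markov order estimator," *Ann. Statist.*, vol. 28, pp. 1601–1619, 2000.

[3] I. Csiszár and Zs. Talata, "Context tree estimation for not necessarily finite memory processes, via BIC and MDL," *IEEE Trans. Inform. Theory*, vol. 52, pp. 1007–1016, 2006.

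[4] A. Garivier, "Consistency of the unlimited BIC context tree estimator," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[5] A. Garivier and F. Leonardi, "Context tree selection: A unifying view," *Stochastic Process. Appl.*, vol. 121, 2011. arXiv:1011.2424.

[6] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform, nonparametric, nonasymptotic confidence sequences," *Ann. Statist.*, vol. 49, 2021. arXiv:1810.08240.

[7] I. Kontoyiannis, "Context-tree weighting and Bayesian context trees: Asymptotic and non-asymptotic justifications," arXiv:2211.02676.

[8] G. Morvai and B. Weiss, "On estimating the memory for finitarily Markovian processes," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 43, pp. 15–30, 2007.

[9] J. Rissanen, "A universal data compression system," *IEEE Trans. Inform. Theory*, vol. 29, pp. 656–664, 1983.

[10] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, pp. 1397–1409, 1970.

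[11] Zs. Talata and T. E. Duncan, "BIC context tree estimation for stationary ergodic processes," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[12] J. Ville, *Étude critique de la notion de collectif*. Paris: Gauthier-Villars, 1939.

[13] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *J. Roy. Statist. Soc. Ser. B*, vol. 86, 2024. arXiv:2010.09686.
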